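# Detection boundaries for one-sample tests based on Padé poles and zeros in spherical stable noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex exponential of unknown frequency is to be detected from $m$ records of length $n$ in spherical noise, for instance $\alpha$-stable noise. The poles and the zeros of the Padé approximants of the records give distribution-free tests. For fixed $m$ and $n\to\infty$ we find the exact detection boundary of all tests based on the poles: the signal-to-noise ratio must be of larger order than $n^{(3-2m)/(2m-1)}$. With one record it must therefore grow faster than $n$, and if the damping is also unknown no signal-to-noise ratio is sufficient. A test based only on the zeros has vanishing level and asymptotic power at least $1-2^{-m}$ as soon as the ratio is of larger order than $(\log n)^4/n$. This is optimal, up to a factor $(\log n)^3$, among all tests on the original data.

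*Keywords:* random Hankel matrices; Padé approximants; minimax detection; contiguity

## Introduction

Deciding whether a record contains a signal is hard when the noise law is unknown and may have no moments. Barone [2] proposed to replace each record by the parameters of the Padé approximant of its $Z$-transform. Under spherical noise their null distribution is universal. For records of length $n=2$ he built rank tests of the Hallin–Paindaveine type [8] on the pole, and his simulations favoured the poles over the other Padé parameters.

Padé filtering of long records also starts from the poles. A signal is expected to attract a pole which stands out from those of the noise [3,4,7], possibly in coincidence over several channels [14]. The known accuracy results concern small noise at a fixed order [3,11]. To our knowledge it has not been determined how strong a signal must be for the poles of a long record to reveal it. For the original data the answer is classical: at unknown frequency, the signal-to-noise ratio (SNR) $\rho$ must be of order $\log n/n$ [6,10].

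We answer this question for every fixed number $m$ of records. Let $d=1$ if only the frequency is unknown, and $d=2$ if the damping is unknown too. Theorem 1 states that a consistent test based on the poles exists **if and only if**
$$\frac{(n\rho)^{m-d/2}}{n}\longrightarrow\infty .$$
Otherwise every such test whose level tends to zero has average power tending to zero. For $d=1$ the boundaries are $\rho\asymp n,\ n^{-1/3},\ n^{-3/5},\dots$ when $m=1,2,3,\dots$. For $d=2$ and $m=1$ detection fails at every SNR. The signal does attract a pole, but it changes the law of the other poles very little, and the noise produces many poles which look the same.

The zeros behave in the opposite way. Theorem 3 gives an explicit test based on the zeros alone which works, for $d=1$, when $n\rho/(\log n)^4\to\infty$. Outside the unit circle the zeros of the approximant consist of companions of the poles, which form the Froissart doublets, and of the zeros of the $Z$-transform. A signal removes the second family from a neighbourhood of its frequency, and the first family is too sparse to hide the loss. A disturbance of the zeros near the signal frequency was observed numerically in [15]. For one record, the SNR required by the zeros is thus smaller than that required by the poles by a factor $n^2$, up to logarithms.

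The proofs use three ideas from other settings. These are the averaging over rank-one perturbations of localization theory [1], the derivation of exact identities from changes of variables in random matrix theory [9], and the Peres–Virág theorem on Gaussian power series [13].

Section 1 defines the statistics and gives two local estimates for the poles. Section 2 derives the boundary for the poles. Section 3 constructs the test based on the zeros, and Section 4 compares the tests.

## 1. Universality and local properties of the poles

Let $n=2p$, and let $\mathcal P_k$ be the space of polynomials in $x$ of degree less than $k$. We identify a record $a=(a_0,\dots,a_{n-1})$ with the linear form $L$ on $\mathcal P_n$ given by $L(x^k)=a_k$, and we write $(gL)(u)=L(gu)$. For a linear form $b$ on $\mathcal P_{n-1}$ put
$$H=[b(x^{i+j})]_{i,j=0}^{p-1},\qquad D(b)=\det H,\qquad K(y,x)=\sum_{i,j}(H^{-1})_{ij}y^ix^j .$$
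Then
$$b(K(y,\cdot)u)=u(y)\quad(u\in\mathcal P_p),\qquad \frac{d}{dt}\log D(b+t\tilde b)\Big|_{t=0}=\tilde b(K(x,x)).\tag{1}$$
The denominator and the numerator of the Padé approximant are
$$Q(z)=D((z-x)L),\qquad P(z)=L\Big(\frac{Q(z)-Q(x)}{z-x}\Big).$$
The *poles* $\xi_1,\dots,\xi_p$ are the roots of $Q$, that is, the generalized eigenvalues of the Hankel pencil of [2]. The *zeros* are the roots of $P$. We use the classical relations
$$L(Qu)=0\quad(u\in\mathcal P_p),\qquad a_k=\sum_{j=1}^p c_j\xi_j^k ,$$
where the $c_j$ are the residuals of $P/Q$ at the poles.

Let $K_z$ be the kernel of $b=(z-x)L$. If $t$ is a polynomial of degree at most $p$ with $t(z)=1$, then
$$\frac{Q(y)}{Q(z)}=t(y)-(z-y)\,L\big(K_z(y,\cdot)\,t\big).\tag{2}$$
To see this, write $Q/Q(z)=t+(z-x)u$ with $u\in\mathcal P_p$, multiply by $K_z(y,\cdot)$, apply $L$ and use (1).

**The testing problem.** We observe $m$ independent records
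$$a_k^{(i)}=c^{(i)}\xi^k+\sigma_i\varepsilon^{(i)}_k,\qquad 0\le k<n,\quad 1\le i\le m .$$
The $\varepsilon_k^{(i)}$ are independent standard complex Gaussian variables. The $\sigma_i>0$ are i.i.d., independent of them, with an arbitrary fixed law. Every spherical process which is almost surely nonzero has this form [12], and it is $\alpha$-stable when $\sigma_i^2$ is positive $\alpha/2$-stable.

Under $H_0$ all $c^{(i)}$ vanish. Under $H_1$ we have $|c^{(i)}|^2=\rho=\rho_n$, and $\xi$ is an unknown point of
$$\Omega_1=\{|\xi|=1\}\qquad\text{or}\qquad \Omega_2=\{1-1/n\le|\xi|\le1\}.$$
We put $A=n\rho$. A sequence of tests is *consistent* if its level tends to $0$ and its power tends to $1$ uniformly on $\Omega_d$.

Poles and zeros do not change when the record is multiplied by a nonzero scalar. Hence their null law does not depend on the law of $\sigma_i$, which is [2, Th. 1]. Conditionally on $\sigma_i$, they are the poles and zeros of a *Gaussian record*
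$$a_k=c\,\xi^k+\varepsilon_k,\qquad |c|^2=\rho/\sigma_i^2 .$$
Their law does not depend on $\arg c$, which we may therefore take uniform when convenient. Multiplying $a_k$ by $e^{ik\theta}$ rotates poles and zeros by $\theta$.

In the following $n$ is large, and $C$ denotes constants which do not depend on $n$, $c$ or $\xi$. We use the weak $L^2$ quasi-norm $\|X\|_*=\sup_{t>0}t\Pr(|X|>t)^{1/2}$. It has the standard properties
$$\Big\|\sum_k X_k\Big\|_*\le2\sum_k\|X_k\|_*,\qquad \big\||XY|^{1/2}\big\|_*^2\le2\|X\|_*\|Y\|_* .$$

Choose as *nodes* any $n$ equispaced points $x_k$ of the unit circle. The noise part of $L$ equals $n^{-1/2}\sum_kg_k\delta_{x_k}$, where the $g_k$ are independent standard complex Gaussian variables.

**Lemma 1.** *Consider a Gaussian record and a point $z$ which is not a node, and put $s_k=|z-x_k|/\sqrt n$. For every $y\in\mathbb C$ there are random variables $\Lambda_k(y)$ such that*
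$$K_z(y,x_k)^2=K_z(y,y)\Lambda_k(y),\qquad \|(1+|g_k|)^2\Lambda_k(y)\|_*\le C/s_k .\tag{3}$$
*Moreover*
$$\|(1+|g_k|)K_z(x_j,x_k)\|_*\le C(s_js_k)^{-1/2}.\tag{4}$$

*Proof.* The $\delta_{x_k}$ are a basis of the dual of $\mathcal P_n$, so $(z-x)L=\sum b_k\delta_{x_k}$. The $b_k$ are independent Gaussian variables with standard deviations $s_k$, and the signal affects only their means.

Let $R$ be a nonzero polynomial in the $b_j$ which is affine in $b_k$. Then $|\partial_k\log R|$ is either $0$ or $1/(s_k|g_k-g^0|)$, where $g^0$ depends only on the other variables. Integration over $g_k$ gives
$$\|(1+|g_k|)^2\partial_k\log R\|_*\le C/s_k .$$
Each $\delta_{x_k}$ has a Hankel matrix of rank one. The bound therefore applies to $D$, and also to its derivative $D_y=DK_z(y,y)$ in the direction $\delta_y$.

Since $\partial_kK_z(y,y)=-K_z(y,x_k)^2$, (3) holds with $\Lambda_k(y)=\partial_k\log D-\partial_k\log D_y$. Taking $y=x_j$ and using $K_z(x_j,x_j)=\partial_j\log D$, we get (4). $\square$

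To localize these bounds, let $\mathcal S=\{x:||x|-1|\le5/n\}$ and $N=\lfloor p/4\rfloor$. For $y\in\mathcal S$ put
$$t_y(x)=\Big(\frac1N\sum_{j<N}(x/y)^j\Big)^4 .$$
Then $t_y\in\mathcal P_p$, $t_y(y)=1$, and $|t_y(x)|\le C(1+n|x-y|)^{-4}$ on $\mathcal S$. The Lagrange polynomials of the nodes are bounded by $C$ on $\mathcal S$. Interpolating $ut_y\in\mathcal P_n$ and evaluating at $y$, we obtain
$$|u(y)|\le C\sum_j\frac{|u(x_j)|}{(1+n|x_j-y|)^4}\qquad(u\in\mathcal P_p,\ y\in\mathcal S).\tag{5}$$

The next lemma shows that a signal, however strong, does not make poles accumulate anywhere except at $\xi$.

**Lemma 2.** *For a Gaussian record, distinct points $\xi,z\in\Omega_2$ and $\delta\le1/n$,*
$$\Pr(\text{there is a pole within }\delta\text{ of }z)\le C\Big(n^2\delta^2+\frac{\delta^2}{|z-\xi|^2}\Big).$$
*If $c=0$ the second term can be omitted.*

*Proof.* Choose the nodes so that $\arg z$ lies midway between two of them. Then $s_k\ge n^{-3/2}$. Use (2) with
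$$t(x)=t_z(x)\frac{x-\xi}{z-\xi},\qquad\text{and put}\quad \Gamma=1+\frac1{n|z-\xi|}.$$
If $c=0$, take $t=t_z$ and $\Gamma=1$ instead. On $\mathcal S$ we have $|t(x)|\le C\Gamma(1+n|x-z|)^{-3}$. By Cauchy's estimate, $|t(y)-1|\le C\Gamma n\delta$ for $|y-z|\le\delta$.

As $t(\xi)=0$, only the noise part of $L$ appears explicitly in (2). By (5),
$$\sup_{|y-z|\le\delta}\Big|\frac{Q(y)}{Q(z)}-1\Big|\le C\Gamma n\delta+\frac{C\Gamma\delta}{\sqrt n}\sum_{j,k}\frac{|g_k|\,|K_z(x_j,x_k)|}{(1+n|x_j-z|)^4(1+n|x_k-z|)^3}.$$
By (4), the right side has quasi-norm at most $C\Gamma n\delta$. A pole in the disk forces the left side to be at least $1$. $\square$

We next show that the signal attracts a pole to within the Cramér–Rao distance, uniformly in the order of the approximant.

**Lemma 3.** *For a Gaussian record with $\xi\in\Omega_2$ and $A=n|c|^2$, and for $\delta\le1/n$,*
$$\Pr(\text{there is no pole within }\delta\text{ of }\xi)\le \frac{C}{An^2\delta^2}.$$

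*Proof.* In this proof $Q_0$ and $K_z$ refer to the noise alone. The signal is a rank-one perturbation, so
$$Q(z)=Q_0(z)(1+X(z)),\qquad X(z)=c(z-\xi)K_z(\xi,\xi).$$
Fix $z$ with $|z-\xi|=\delta$, and choose nodes different from $z$. By (1), $1=\sum_kb_kK_z(\xi,x_k)t_\xi(x_k)$, where now $|b_k|=s_k|g_k|$. Put $\lambda_k=s_k^{1/2}|t_\xi(x_k)|$. Then (3) and the Cauchy–Schwarz inequality give
$$\frac1{|K_z(\xi,\xi)|}\le\Big(\sum_k\lambda_k\Big)\sum_k\lambda_k\,s_k|g_k|^2|\Lambda_k(\xi)| .$$
Since $s_k\le n^{-3/2}(1+n|x_k-\xi|)$, we have $\sum\lambda_k\le Cn^{-3/4}$. Therefore $\|1/K_z(\xi,\xi)\|_*\le Cn^{-3/2}$, and
$$\Pr(|X(z)|<4)\le \frac C{An^2\delta^2}.$$

Let brackets denote the average over $|z-\xi|=\delta$. If $Q$ has no root in the closed disk, then
$$\langle\log|Q|\rangle=\log|Q(\xi)|=\log|Q_0(\xi)|\le\langle\log|Q_0|\rangle .$$
Hence $\langle\log|1+X|\rangle\le0$, and so $\langle(1-\log|1+X|)^+\rangle\ge1$. The last integrand vanishes when $|X|\ge4$, and its mean over a uniform $\arg c$ is bounded by a constant. Markov's inequality concludes the proof. $\square$

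## 2. Detection boundary for tests based on the poles

Let $\Pr_\xi$ and $\Pr_0$ denote probabilities with and without the signal. The likelihood ratio of a whole Gaussian record is typically exponentially large in $A$ under $\Pr_\xi$. For its poles the ratio is only linear in $A$.

**Lemma 4.** *Consider a Gaussian record with $\xi\in\Omega_2$ and $A=n|c|^2$. Let $1\le M\le\sqrt A$ and $\delta=M/(n\sqrt A)$. There is an event $\mathcal G$ with $\Pr_\xi(\mathcal G^c)\le C/M^2$ such that, for every event $B$ determined by the poles,*
$$\Pr\nolimits_\xi(B\cap\mathcal G)\le4Ae^{CM^2}\Pr\nolimits_0\big(B\cap\{\text{there is a pole within }\delta\text{ of }\xi\}\big).$$

*Proof.* Put $v(z)=(z^k)_{k<n}$ and $s=cv(\xi)$. We use the poles and the residuals as coordinates, and call $\xi_1$ the pole nearest to $\xi$. The real Jacobian of $a=\sum c_jv(\xi_j)$ is $\prod|c_j|^2\prod_{i<j}|\xi_i-\xi_j|^8$; see [3, proof of Th. 2].

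Write $v=v(\xi_1)$ and $a=a'+c_1v$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Then
$$\int_{\mathbb C}|c_1|^2e^{-\|a-s\|^2}\,dc_1=\frac{\pi}{\|v\|^4}\Big(1+\frac{|\langle a'-s,v\rangle|^2}{\|v\|^2}\Big)e^{-\|\Pi(a-s)\|^2}.$$
We compare this with the same formula for $s=0$, using $1+|x+y|^2\le2(1+|x|^2)(1+|y|^2)$ and $\|s\|^2\le A$. The likelihood ratio of all the coordinates other than $c_1$ is then at most
$$2(1+A)e^{\mathcal E},\qquad \mathcal E=\|\Pi a\|^2-\|\Pi(a-s)\|^2 .$$
The quantity $\mathcal E$ does not depend on $c_1$. The stated inequality therefore holds for $\mathcal G=\{|\xi_1-\xi|\le\delta,\ \mathcal E\le C_1M^2\}$, with any fixed $C_1$.

It remains to bound $\Pr_\xi(\mathcal G^c)$. Under $\Pr_\xi$,
$$\mathcal E=\|\Pi s\|^2+2\Re\langle\varepsilon,\Pi s\rangle,\qquad \Pi s=c\,\Pi\big(v(\xi)-v(\xi_1)\big).$$
Put $\Xi=n^{-1/2}\sup_{|z-\xi|\le2/n}|\langle\varepsilon,v(z)\rangle|$. Cauchy's formula on the circle of radius $3/n$ about $\xi$ gives $E\Xi^2\le C$.

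If $|\xi_1-\xi|\le\delta$, then $\|v\|^2\asymp n$ and $\|c(v(\xi)-v(\xi_1))\|\le CM$. Cauchy's estimate also gives $|\langle\varepsilon,c(v(\xi)-v(\xi_1))\rangle|\le CM\Xi$. Hence $\mathcal E\le CM^2+CM\Xi$. For $C_1$ large, $\mathcal G$ thus contains $\{|\xi_1-\xi|\le\delta,\ \Xi\le M\}$. Lemma 3 and Chebyshev's inequality complete the proof. $\square$

**Theorem 1.** *Fix $m\ge1$ and $d\in\{1,2\}$, and put $\tau_n=(n\rho_n)^{m-d/2}/n$.*

*(i) If $\tau_n\to\infty$, the following test is consistent: reject $H_0$ if some point of $\Omega_d$ lies within*
$$\delta=\tau_n^{1/(4m)}/(n\sqrt{n\rho_n})$$
*of a pole of every record.*

*(ii) If $\tau_n$ is bounded, let $\psi_n$ be any sequence of tests, possibly randomized, which depend on the data only through the poles of the $m$ records. If $E_0\psi_n\to0$, then*
$$\int E_\xi\psi_n\,d\nu(\xi)\to0,$$
*where $\nu$ is the uniform probability on $\Omega_d$.*

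*Proof.* (i) Here $2m>d$ and $A\to\infty$. Put $M=\tau_n^{1/(4m)}$, so that $M\to\infty$ and $n\delta=M/\sqrt A\to0$. Cover $\Omega_d$ by at most $Cn(n\delta)^{-d}$ disks of radius $\delta$ centred in $\Omega_d$. By Lemma 2 with radius $2\delta$, the level is at most
$$Cn(n\delta)^{2m-d}=CM^{2m-d}/\tau_n\le C\tau_n^{-1/2}.$$
By Lemma 3, the probability of missing the signal is at most $mE\min(1,C\sigma_1^2/M^2)$, which tends to $0$.

(ii) By bounded convergence we may condition on the $\sigma_i$, and constants may now depend on them. Passing to subsequences, we may assume that $A$ is bounded or that $A\to\infty$.

If $A$ is bounded, the likelihood ratio of the whole data has second moment at most $\exp(2A\sum\sigma_i^{-2})$ under $H_0$. The claim follows from the Cauchy–Schwarz inequality.

Suppose that $A\to\infty$. Fix a large $M$ and put $\delta=M/(n\sqrt A)$. Let $I(z)$ be the indicator that every record has a pole within $\delta$ of $z$, and let $Z=\int I\,d\nu$. We claim that
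$$A^mE_\xi Z\le C_M\qquad\text{for all }\xi\in\Omega_d .\tag{6}$$

If $m=1$ and $d=2$, there are only $p$ poles, so that $Z\le Cpn\delta^2\le CM^2/A$. In all other cases $2m>d$. We have $\nu(|z-\xi|\le r)\le Cn^{d-1}r^d$ for all $r>0$, so Lemma 2 and the independence of the records give
$$E_\xi Z\le C(n\delta)^{2m}+C\int\min\Big(1,\frac{\delta}{|z-\xi|}\Big)^{2m}d\nu(z)\le C(n\delta)^{2m}+Cn^{d-1}\delta^d .$$
Thus $A^mE_\xi Z\le CM^{2m}+CM^d\tau_n$, which proves (6).

Now fix $R>0$. Apply Lemma 4 to each record, with $A/\sigma_i^2$ and $M/\sigma_i$ in place of $A$ and $M$. Together with (6) and Markov's inequality, this gives
$$E_\xi\psi_n\le\frac C{M^2}+\frac{C_M}R+C_MA^mE_0\big[\psi_n\,1_{\{A^mZ\le R\}}\,I(\xi)\big].$$
Integration with respect to $\nu$ replaces $I(\xi)$ by $Z$. Hence
$$\int E_\xi\psi_n\,d\nu\le\frac C{M^2}+\frac{C_M}R+C_MR\,E_0\psi_n .$$
Let $n\to\infty$, then $R\to\infty$, and finally $M\to\infty$. $\square$

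*Remark 1.* If $m=1$ and $d=2$, then $\tau_n=1/n$ whatever $\rho_n$ is. The poles of one record therefore cannot consistently detect an exponential of unknown frequency and damping, however large its amplitude.

## 3. Marginal density of the poles and a test based on the zeros

In this section $\xi=e^{i\vartheta}$ lies on the unit circle. We first need the mean number of poles slightly outside the circle, in the presence of a signal. Put $q(z)=Q(z)/z^p$ and
$$J(z)=\log\frac{\max(1,|z|)^p\,\|Q\|_\infty}{|Q(z)|},$$
where $\|Q\|_\infty$ is the maximum of $|Q|$ on the unit circle. By the maximum principle, $J\ge0$.

**Lemma 5.** *For a Gaussian record, if $|z|\le2$ and $||z|-1|\ge1/n$, then $\|e^{J(z)}\|_*\le Cn^4$. In particular $EJ(z)^2\le C\log^2n$.*

*Proof.* Use (2) with $t(x)=(x-\xi)/(z-\xi)$ if $|z|<1$, and with this polynomial multiplied by $(x/z)^{p-1}$ if $|z|>1$. On the unit circle, $|t|\le4n\max(1,|z|)^{-p}$ and $|K_z(y,x_k)|\le\sum_j|K_z(x_j,x_k)|$. Since $t(\xi)=0$ and $s_k\ge n^{-3/2}$, the bound follows from (4). $\square$

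For $|z|=r>1$ put $z^*=1/\bar z$ and
$$Y(z)=E\Big[\frac{zq'(z)}{q(z)}\Big],\qquad V(z)=E\Big[\frac{z^2q''(z)}{q(z)}+\frac{z^{*2}Q''(z^*)}{Q(z^*)}\Big],$$
$$\beta(r)=\frac{r^2+1}{r^2-1},\qquad \chi_z(\theta)=\frac{d}{d\theta}\log|e^{i\theta}-z|^2 .$$
The following identity holds for every record length.

**Theorem 2.** *For a Gaussian record and $|z|=r>1$ there is $\mu(z)\in[0,1]$ such that*
$$(n+\beta(r))\,\Re Y(z)+\frac p{r^2-1}=-\Re V(z)+\chi_z(\vartheta)\,\Im Y(z)+\frac{\mu(z)}2\chi_z'(\vartheta).\tag{7}$$

*Proof.* By rotation we may assume $z=r$, and we take $\arg c$ uniform. Extend the noise to i.i.d. variables $\varepsilon_k$, $k\in\mathbb Z$. Then $L=W+c\delta_\xi$ acts on smooth functions of $x=e^{i\theta}$, where $W(x^k)=\varepsilon_k$ is white noise on the circle.

Put $b=(r-x)L$, $K(x)=K_r(x,x)$ and $\varphi=(r-x)K\in\mathcal P_n$. By (4), the coefficients of $K$ belong to $L^{3/2}$. This justifies all the expectations below.

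*Step 1: algebraic identities.* We have
$$L(\varphi)=p,\quad L(K)=\frac{Q'(r)}{Q(r)},\quad b(K')=0,\quad b(xK')=p(p-1),\quad L(K')=\frac{Q''(r)}{Q(r)}.\tag{8}$$
The first two follow from (1). For the others we use Heine's formula $p!\,D(b)=b^{\otimes p}(\Delta^2)$, where $\Delta$ is the Vandermonde determinant in $y_1,\dots,y_p$. Differentiate $D$ in the directions $u\mapsto b(u')$, $u\mapsto b(xu')$ and $u\mapsto L(u')$. The three identities then follow from (1) and from
$$\sum_i\partial_i\Delta^2=0,\qquad \sum_iy_i\partial_i\Delta^2=p(p-1)\Delta^2,\qquad \sum_i\frac{\partial_i\Delta^2}{r-y_i}=\sum_{i\ne j}\frac{\Delta^2}{(r-y_i)(r-y_j)} .$$

The function $(r-x)/(1-rx)$ has modulus one on the circle. Hence $L^*=\frac{r-x}{1-rx}L$ has the same law as $L$. Moreover $(z^*-x)L^*=b/r$. The last identity of (8), applied to $L^*$ at $z^*$, therefore gives
$$E\,b\Big(\frac{K'}{z^*-x}\Big)=E\frac{Q''(z^*)}{Q(z^*)}.\tag{9}$$

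*Step 2: invariance of the noise.* Let $T=\chi\partial_\theta+\chi'/2+i\omega$, where $\chi$ and $\omega$ are real smooth functions of $\theta$. This operator is skew-Hermitian. We claim that
$$\Re EW(T\varphi)=0.\tag{10}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal P_n$. The term $W((1-\Pi)T\varphi)$ has mean zero conditionally on the record. By (1), $W(\Pi T\varphi)$ is the derivative of $\log Q(r)$ along the unitary flow $W\mapsto W\circ e^{t\Pi T\Pi}$ of forms on $\mathcal P_n$. This flow preserves the law of the noise. Differentiating $E\log(|Q(r)|^2+\kappa)$ along it and letting $\kappa\downarrow0$ gives (10).

Next, $Q(r)=Q_0+cQ_1$ is affine in $c$, and $c\varphi(\xi)=cQ_1/(Q_0+cQ_1)$. The mean of this ratio over $\arg c$ is the indicator of $|cQ_1|>|Q_0|$. Hence $\mu=E[c\varphi(\xi)]\in[0,1]$.

Together with (10) for $\chi=0$, this shows that $\mathcal M(\omega)=EL(\omega\varphi)$ is real whenever $\omega$ is real. By (8), $\mathcal M(1)=p$ and $\mathcal M(r/(r-x))=p+Y$. We have
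$$\frac{\chi_r}2=\Im\frac r{r-x},\qquad \frac{r\cos\theta}{|x-r|^2}=\beta(r)\,\Re\frac r{r-x}-\frac{r^2}{r^2-1},$$
and consequently
$$\mathcal M\Big(\frac{\chi_r}2\Big)=\Im Y,\qquad \mathcal M\Big(\frac{r\cos\theta}{|x-r|^2}\Big)=\beta(r)\Re Y+\frac p{r^2-1}.\tag{11}$$

*Step 3: choice of $T$.* Take $\chi=\chi_r-\chi_r(\vartheta)$ and $\omega=-\chi\,\Im\,\partial_\theta\log(r-x)$. Both vanish at $\vartheta$, so (10) gives
$$\Re EL(T\varphi)=\mu\chi_r'(\vartheta)/2 .$$
On the other hand, $\chi_r^2+\chi_r'=2r\cos\theta/|x-r|^2$, whence
$$T\varphi=(r-x)\chi\,\partial_\theta K+\Big(\frac{r\cos\theta}{|x-r|^2}-\chi_r(\vartheta)\frac{\chi_r}2\Big)\varphi .$$
The contribution of the second term is given by (11). For the first term, $b(\partial_\theta K)=ip(p-1)$ is purely imaginary, and partial fractions give
$$\chi_r\,\partial_\theta K=\Big(-x-r-z^*+\frac{r^2}{r-x}+\frac{z^{*2}}{z^*-x}\Big)K' .$$
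We use (8), (9) and the relation $z^2Q''/Q=p(p-1)+nzq'/q+z^2q''/q$. They show that $\Re E\,b(\chi\partial_\theta K)=n\Re Y+\Re V$. Adding the two contributions gives (7). $\square$

*Remark 2.* For $n=2$ and $c=0$ we have $V=-2Y$, and (7) gives $\Pr(|\xi_1|>r)=-Y=1/(1+r^2)$. This is the pole density $\pi^{-1}(1+|z|^2)^{-2}$ of [2, Cor. 1].

For large $n$ the term $V$ is negligible after smoothing, because of the following lemma.

**Lemma 6.** *Let $\Theta$ be analytic in $|z|<4$, with simple roots, $|\Theta|\le1$ and $|\Theta(0)|=e^{-J}$. If $g$ is supported in the unit disk and $|g|,|\nabla g|\le1$, then*
$$\Big|\int g\,\frac{\Theta''}\Theta\,d\Re z\,d\Im z\Big|\le C(1+J)^2 .$$

*Proof.* By Jensen's formula, $\Theta$ has at most $CJ$ roots $z_j$ in $|z|<3$. Divide $\Theta$ by the corresponding Blaschke product of that disk and apply the Borel–Carathéodory inequality. This gives $\Theta'/\Theta=\sum(z-z_j)^{-1}+k$, with $|k|+|k'|\le CJ$ in the unit disk. Therefore
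$$\frac{\Theta''}\Theta=\sum_{i\ne j}\frac1{(z-z_i)(z-z_j)}+2k\sum_j\frac1{z-z_j}+k^2+k' .$$
The integral of $g$ against a term of the first sum is a divided difference of the Cauchy transform of $g$. That transform is Lipschitz, so each such integral is bounded. The other terms are bounded in absolute value. $\square$

We now define the test statistic. Let $\gamma=\gamma_n\to\infty$ with $\gamma\le\log n$, and put
$$h=\frac{\gamma\log^2n}n,\qquad \ell=\gamma h\log n .$$
Fix a nonzero smooth function $f_0$ supported in $[1,2]$, with $0\le f_0\le1$. In the coordinates $z=e^{\eta+i\theta}$, the *window* at $\theta_0$ is the function
$$f=f_0(\eta/h)\,f_0((\theta-\theta_0)/\ell).$$
For $\Theta$ analytic in $|z|>1$ define
$$S_{\theta_0}(\Theta)=\sum_{\Theta(z)=0}f(z)=\frac1{2\pi}\int(f_{\eta\eta}+f_{\theta\theta})\log|\Theta|\,d\eta\,d\theta ,$$
and put
$$\mathcal N=\frac1\pi\int\frac{f\,e^{2\eta}}{(e^{2\eta}-1)^2}\,d\eta\,d\theta\asymp\frac\ell h=\gamma\log n .$$

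**Corollary 1.** *For a Gaussian record, $ES_{\theta_0}(Q)=(\frac12+O(1/\gamma))\,\mathcal N$, uniformly in $c$, $\xi$ and $\theta_0$.*

*Proof.* Let $\Phi=E\log|q|=E\log\|Q\|_\infty-EJ$. In the sense of distributions, $\Phi_\eta=\Re Y$ and $\Phi_\theta=-\Im Y$. By Lemma 5, $\int f_{\theta\theta}\Phi=O(h\ell^{-1}\log n)=O(1/\gamma)$. Put $g=f_\eta/(n+\beta(r))$. Integrating by parts in $\eta$ and using (7), we get
$$ES_{\theta_0}(Q)=\frac1{2\pi}\int g\Big[\frac p{r^2-1}+\Re V-\chi_z(\vartheta)\Im Y-\frac\mu2\chi_z'(\vartheta)\Big]d\eta\,d\theta+O(1/\gamma).$$
The support of $g$ has area $O(h\ell)$. On it we have
$$|g|\le \frac C{nh},\qquad |\nabla g|\le \frac C{nh^2},\qquad |\chi_z|\le \frac Ch,\qquad |\chi_z'|\le \frac C{h^2}.$$

Since $p/(n+\beta(r))=\frac12+O(1/(nh))$, the first term contributes $(\frac12+O(1/(nh)))\mathcal N$. The fourth term contributes $O(\ell/(nh^2))$. The third contributes $O(\ell\log n/(nh^2))$, by an integration by parts in $\theta$ and Lemma 5.

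For the second term, split $g$ by a smooth partition of unity into $O(\ell/h)$ pieces, each supported in a disk of radius $h/20$. Apply Lemma 6, rescaled, to $q/\|Q\|_\infty$ on each piece, and to $Q/\|Q\|_\infty$ on its reflection in the unit circle. By Lemma 5 the contribution is $O(\ell\log^2n/(nh^2))$. All the errors are thus $O(\mathcal N/\gamma)$. $\square$

The next lemma is a quantitative form of the Froissart phenomenon. For $|z|>1$ let
$$F(z)=\frac c{z-\xi}+\sum_{k\ge0}\varepsilon_kz^{-k-1},$$
which is the $Z$-transform of the infinite record divided by $z$.

**Lemma 7.** *For a Gaussian record, $E|S_{\theta_0}(P)-S_{\theta_0}(Q)-S_{\theta_0}(F)|\le n^{-9}$.*

*Proof.* Fix $z$ in the support of $f$, and put $X=\log|P(z)/(Q(z)F(z))|$. It is enough to prove $E|X|=O(n^{-10})$, uniformly in $z$.

The orthogonality of $Q$ gives
$$\frac{P(z)}{Q(z)}-\sum_{k<n}a_kz^{-k-1}=z^{-p}L\Big(x^p\,\frac{(x/z)^p-Q(x)/Q(z)}{z-x}\Big).$$
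The right side has modulus at most $2|z|^{-n}e^{J(z)}\|a\|/h$, and $|z|^{-n}\le e^{-\gamma\log^2n}$. The terms of $F$ with $k\ge n$ carry the same factor $|z|^{-n}$. By Lemma 5,
$$|P(z)/Q(z)-F(z)|\le(1+|c|)n^{-40}$$
outside an event of probability $O(n^{-30})$.

The variable $F(z)$ is Gaussian. Its mean has modulus at least $|c|/3$, and its variance lies in $[1/3,n]$. Treating $|c|\le n$ and $|c|>n$ separately, we find $|F(z)|\ge(1+|c|)n^{-20}$ outside an event of probability $O(n^{-30})$. Hence $\Pr(|X|>n^{-10})=O(n^{-30})$.

The Carbery–Wright inequality [5] states that a nonzero real polynomial $R$ of degree $k$ in Gaussian variables satisfies $\Pr(|R|\le t\|R\|_2)\le Ckt^{1/k}$. It follows that $\operatorname{Var}\log|R|\le Ck^3$. Applying this to $|P(z)|^2$, $|Q(z)|^2$ and $|F(z)|^2$, we get $\operatorname{Var}X\le Cn^3$. The median of $X$ is bounded, so $EX^2\le Cn^3$. The Cauchy–Schwarz inequality now gives $E|X|=O(n^{-10})$. $\square$

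**Theorem 3.** *Let $\lambda=\gamma^{-1/3}$. Reject $H_0$ if, for some record and some $\theta_0\in\ell\mathbb Z\cap[0,2\pi)$,*
$$S_{\theta_0}(P)<(1-2\lambda)\,\mathcal N .$$
*This test depends only on the zeros, and its level tends to $0$. If $n\rho_n/(\gamma^3\log^4n)\to\infty$, its power is at least $1-2^{-m}-o(1)$, uniformly for $\xi\in\Omega_1$. If in addition $m=m_n\to\infty$ with $m_n\le n$, the test is consistent.*

*Proof.* Suppose first that $c=0$. By the theorem of Peres and Virág [13], the roots of $\sum\varepsilon_kw^k$ in the unit disk form a determinantal process with kernel $\pi^{-1}(1-w\bar w')^{-2}$. The roots of $F$ are their reciprocals, so $ES_{\theta_0}(F)=\mathcal N$.

The Laplace transform of $S_{\theta_0}(F)$ is a Fredholm determinant $\det(I-B)$ with $0\le B\le I$, and such a determinant is at most $e^{-\operatorname{tr}B}$. Since $1-e^{-\lambda f}\ge(\lambda-\lambda^2/2)f$, we obtain
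$$Ee^{-\lambda S_{\theta_0}(F)}\le e^{-(\lambda-\lambda^2/2)\mathcal N},\qquad\text{hence}\qquad \Pr\big(S_{\theta_0}(F)\le(1-\lambda)\mathcal N\big)\le e^{-\lambda^2\mathcal N/2}.$$
We have $S_{\theta_0}(Q)\ge0$, and there are at most $n$ windows. By Lemma 7 the level is therefore at most
$$mn\Big(e^{-\lambda^2\mathcal N/2}+\frac{n^{-9}}{\lambda\mathcal N}\Big).$$
This tends to $0$ for $m\le n$, because $\lambda^2\mathcal N\asymp\gamma^{1/3}\log n$.

Under $H_1$, consider one record and condition on $\sigma_i$, so that $|c|^2=\rho/\sigma_i^2$. Choose $\theta_0$ on the grid within $\ell$ of $\vartheta$. Since $F(z)$ is Gaussian,
$$E\log|F(z)|=\log\Big|\frac c{z-\xi}\Big|+\frac12\int_{t(z)}^\infty\frac{e^{-s}}s\,ds,\qquad t(z)=\frac{|c|^2(|z|^2-1)}{|z-\xi|^2}.$$
The first term is harmonic in $|z|>1$. On the window,
$$t(z)\ge\frac{|c|^2h}{C\ell^2}=\frac{n\rho}{C\sigma_i^2\gamma^3\log^4n}\longrightarrow\infty .$$
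Hence $ES_{\theta_0}(F)=o(\mathcal N)$. By Corollary 1 and Lemma 7, $ES_{\theta_0}(P)=(\frac12+o(1))\mathcal N$.

Markov's inequality shows that this record fails to cause rejection with probability at most $\frac12+o(1)$. By bounded convergence the same bound holds unconditionally. As the records are independent, the signal is missed with probability at most $(\frac12+o(1))^m$. $\square$

## 4. Comparison of the tests

Let $m$ be fixed and $\xi\in\Omega_1$. No test on the original data has nontrivial power when $n\rho=o(\log n)$. To see this, condition on the $\sigma_i$ and take $\xi$ uniform on $n$ equispaced points. The corresponding signals are orthogonal, so the $\chi^2$ divergence from $H_0$ is
$$\frac{\exp(2n\rho\sum\sigma_i^{-2})-1}{n}\longrightarrow0 .$$
Conversely, Fisher's periodogram test [6] is consistent when $n\rho/\log n\to\infty$. It is scale invariant, and the poles and zeros together determine a record up to a scalar, so this test is a function of them.

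Since $\gamma$ may grow arbitrarily slowly, we obtain the following comparison.

| Statistic | Order of the critical SNR |
|---|---|
| original data, or poles and zeros together | $\log n/n$ |
| zeros (power at least $1-2^{-m}$) | between $\log n/n$ and $(\log n)^4/n$ |
| poles | $n^{(3-2m)/(2m-1)}$ |

In particular, suppose that $(\log n)^4\ll n\rho\le n^{2/(2m-1)}$. Then the test of Theorem 3 has vanishing level and asymptotic power at least $1-2^{-m}$. In the same range, every pole test with vanishing level has vanishing average power. For long records and unknown frequency, the ranking of poles and zeros found in [2] for many short records is thus reversed.

Theorem 3 does not show that the power tends to one for fixed $m$. This would follow from a law of large numbers for $S_{\theta_0}(Q)$, of which we have determined only the mean.
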